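\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Greedy ReLU Graph Networks Can Lose a Square Root in Every Module}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stacked graph neural network trains one graph convolution at a time. Zhang, Zhu and Li gave conditions under which \emph{linear} modules do not accumulate the reconstruction error $\|P-HH^T\|_F$, and left the nonlinear case open. We determine the worst-case exponents for bias-free ReLU modules on weighted graphs, starting from nonnegative features of width $k$ and small error $\eps$. With jointly optimal weights, the worst-case error is $\Theta(k^{1/4}\sqrt\eps)$ at every depth. With greedy training, the square roots compound. For every $L$, we construct a graph and features of width $2^{O(L)}$ for which every sequence of globally optimal modules has error $\Omega(\eps^{2^{-t}})$ after $t\le L$ modules. The exponent $2^{-t}$ is optimal. In particular, $\log_2\log(1/\eps)+O(1)$ optimal modules can turn error $\eps$ into a constant relative error, on graphs where optimal linear modules never increase the error. These graphs are disconnected, but with constants depending on $L$ the same exponents hold on connected graphs, for weights in a large bounded box and a sufficiently small training tolerance.
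\end{abstract}

\section{Introduction}

Training a deep graph convolutional network (GCN) \cite{GCN} is expensive because each output depends on a neighborhood that grows with the depth. One remedy is to train the layers separately, each with its own loss \cite{L2GCN,SGNN}. This raises a question that is special to graphs. Every layer must first multiply its input by the propagation matrix $P$, so a layer cannot simply copy a good input. The loss may therefore increase even when the layer is trained perfectly.

Zhang, Zhu and Li \cite{SGNN} studied this question for their stacked graph neural network (SGNN) with the loss $\|P-HH^T\|_F$. They showed that if the input $X$ has a small enough error $\eps$, then a linear module $H=PXW$ of the same width can keep the error at most $\eps$. The purpose of SGNN is to retain nonlinear activations, however, and they list the nonlinear analysis as future work.

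ReLU is the natural candidate for an extension. The output of one ReLU module is nonnegative, so the next activation leaves it unchanged. If its error is zero, the next module can reproduce it exactly. We show that the extension nevertheless fails, and we determine by how much. Our contributions, all for weighted graphs and bias-free modules, are as follows.

\textbf{(1)} A ReLU module can be forced to turn error $\eps$ into $\Omega(k^{1/4}\sqrt\eps)$, where $k$ is the input width. The bound holds for all weights, depths and layer widths. For $k=4$, the graph has seven nodes and can be chosen to satisfy the hypotheses of the linear theorem of \cite{SGNN}.

\textbf{(2)} With jointly chosen weights, this loss is paid only once. For every nonnegative input with $\eps\le k^{-1/2}$, error $7k^{1/4}\sqrt\eps$ is attainable at every depth.

\textbf{(3)} With exact greedy training, the loss can be paid in every module:
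\[
\eps\ \longrightarrow\ \eps^{1/2}\ \longrightarrow\ \eps^{1/4}\ \longrightarrow\ \cdots\ \longrightarrow\ \eps^{2^{-L}} .
\]
The lower bounds have absolute constants and use a constant width $2^{O(L)}$ along the stack. A matching upper bound shows that the exponents are exact.

\section{Background}

\textbf{Layer-wise Training:}
Greedy training is a classical way to build deep networks \cite{Bengio}. If a new layer can represent the identity, adding it need not increase the loss \cite{Belilovsky}. For graphs, L$^2$-GCN \cite{L2GCN} gives conditions under which layer-wise training preserves the power to distinguish graphs. Among negative results, Oono and Suzuki \cite{Oono} prove exponential over-smoothing under bounds on the weights. Wu, Liu and Chen \cite{Wu} study Forward-Forward training and obtain exponential contraction of the feature kernel in a model with independent random weights. \emph{In our examples the weights are globally optimal, and the growth of the error is doubly exponential.}

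\textbf{Linear and ReLU Graph Encoders:}
Linear encoders are competitive in graph auto-encoders \cite{Salha}. Klepper and von Luxburg \cite{Klepper} compare the solution spaces of linear and ReLU encoders, and observe that $X$ is recoverable from $PX$ when the two have the same range. Usami, Tsukamoto and Hashiguchi \cite{Usami} show that one invertible aggregation can greatly increase the width needed by a ReLU classifier. The closest result to ours remains the linear theorem of \cite{SGNN}. \emph{We know of no earlier bound on how reconstruction error propagates through optimally trained nonlinear modules.}

\textbf{Connections to Existing Techniques:}
The matrices $HH^T$ with $H\ge0$ form the completely positive cone \cite{Berman}. Forcing many columns in such a factorization by a quadratic form with finitely many zero rays is a known method \cite{Bomze,Lavi}. We use a quantitative version of it, together with Hoffman's error bound \cite{Hoffman}. Square-root losses near a face of a cone are familiar from conic error bounds \cite{Lourenco}, and iterated square roots occur in Sturm's bound for linear matrix inequalities \cite{Sturm}. \emph{Here the iteration has a different cause: separate parts of the graph compete for a fixed number of columns.}

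\section{Proposed Construction}\label{sec:construction}

We address two questions.
\begin{itemize}
\item[Q1:] \emph{How much accuracy must a ReLU module lose, whatever its weights?}
\item[Q2:] \emph{Can these losses compound when modules are trained one at a time?}
\end{itemize}
This section builds the examples. Section~\ref{sec:theory} states the answers.

\subsection{Preliminary}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for the Euclidean norm. Inequalities between matrices are entrywise, as are $[z]_+=\max(z,0)$ and $[z]_-=\max(-z,0)$. A \emph{graph} is a symmetric matrix $A\ge0$ with zero diagonal. Its propagation matrix is
\[
P=D^{-1/2}(A+I)D^{-1/2},
\]
where $D$ is the degree matrix of $A+I$. Thus $P\ge0$ and $\|P\|_2=1$. The network and the loss are
\[
H_0=X\in\R_+^{n\times k},\qquad H_t=[PH_{t-1}W_t]_+,\qquad \cL(H)=\|P-HH^T\| .
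\]

\begin{definition}
A \emph{greedy run} is a sequence $H_0,\dots,H_L$ in which each $W_t\in\R^{k\times k}$ globally minimizes $\cL(H_t)$, given $H_{t-1}$.
\end{definition}

This is the forward training of \cite{SGNN}, solved exactly. For a subspace $S\subseteq\R^n$, put
\[
\ell(S,N)=\min\{\cL([Z]_+): Z\text{ has $N$ columns, all in }S\}.
\]
The minimum exists because $[S]_+$ is a finite union of polyhedral cones and $\cL$ is coercive. It is nonincreasing in $N$. A greedy module attains $\ell(\ran(PH_{t-1}),k)$.

The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{A Rigid Frame}

Let $m\in\{4,8\}$ and $r=m-1$. Let $F\in\R^{r\times m}$ consist of the first $r$ rows of the Sylvester--Hadamard matrix of order $m$, and let $\xi^T$ be its last row. Then $FF^T=mI$, $F\xi=0$ and $\xi_1=1$. Let $e_0$ be the first unit vector of $\R^r$, and define
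\[
\Omega=\{v\in\R^r: e_0^Tv=1,\ |v|^2=r\},\qquad J=re_0e_0^T-I .
\]
We have
\begin{equation}\label{eq:J}
\tr J=0,\qquad v^TJv'=\tfrac12|v-v'|^2\quad(v,v'\in\Omega).
\end{equation}
The columns of $F$ form a set $V_0\subset\Omega$ with mean $e_0$. Denote the first column by $v_*$.

\begin{definition}
A finite set $U\subset\Omega$ is \emph{admissible} if $I\in\cone\{vv^T:v\in U\}$.
\end{definition}

\begin{lemma}\label{lem:V}
The set $V_0$ is admissible, and none of its proper subsets is. For $m=8$, there is a finite set $V$ with $V_0\subset V\subset\Omega$ such that
\begin{enumerate}
\item[(i)] every admissible subset of $V$ has at least $8$ points;
\item[(ii)] the least size $M$ of an admissible subset of $V\setminus\{v_*\}$ satisfies $20\le M\le27$.
\end{enumerate}
\end{lemma}

Fix one such $V$ for $m=8$. For $m=4$, take $V=V_0$ and $M=\infty$. Fix inward normals $y_1,\dots,y_p$ of the facets of $\cone(V)$, and put $y_0=y_1+\dots+y_p$.

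Our graphs have $p+1$ \emph{frame nodes}, carrying the vectors $y_0,\dots,y_p$. They also have two \emph{twin nodes} $a,b$, both carrying
\[
y_\beta=Jv_*/(r-1)-\beta e_0 .
\]
Let $Y$ have these $p+3$ rows, and let $\bar Y$ consist of the frame rows. With $e_a,e_b$ the indicator vectors of the twins, put $B=[Y,e_a,e_b]$.

The construction has parameters $K\ge1$ and $\beta>0$. We always assume that $K\beta$ is below a sufficiently small absolute constant. Since $\bar Y$ is injective, the singular values of $B$ lie in $[c,C]$. By \eqref{eq:J},
\begin{equation}\label{eq:cut}
y_\beta^Tv_*=-\beta,\qquad y_\beta^Tv\ge c\quad(v\in V\setminus\{v_*\}).
\end{equation}
So the twins make the factorization $YY^T=(YF)(YF)^T/m$ slightly negative in one column. This defect can be repaired at a cost of second order. For $f=f_ae_a+f_be_b$ with $1\le f_a,f_b\le2K$, define
\begin{equation}\label{eq:Phi}
\Phi(f)=\frac{YF+\beta f\xi^T}{\sqrt m}.\qquad\text{Then}\quad \Phi(f)\ge0,\qquad \Phi(f)\Phi(f)^T=YY^T+\beta^2ff^T .
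\end{equation}
A direction of energy $\beta^2$ thus repairs a defect of size $\beta$. This is the source of the square root.

\subsection{Two Blocks}

Let $G\ge0$ be symmetric with positive diagonal part $\Delta$. The graph $A=\Delta^{-1/2}G\Delta^{-1/2}-I$ has propagation matrix $P=TGT$, where $T=(D\Delta)^{-1/2}$. Below, $G=YY^T+O(K^2\beta^2)$, so the diagonal entries of $T$ lie in $[c,C]$. Hence
\begin{equation}\label{eq:T}
[TZ]_+=T[Z]_+,\qquad c\|G-HH^T\|\le\cL(TH)\le C\|G-HH^T\| .
\end{equation}
From now on, $f=Ke_a+e_b$.

\subsubsection{The Barrier Block}
Take $m=4$ and $u=Ke_a-e_b$, and set
\[
G=YY^T+\beta^2uu^T,\qquad X=T\Phi(f).
\]
Then
\begin{equation}\label{eq:barrier}
G-\Phi(f)\Phi(f)^T=-2K\beta^2(e_ae_b^T+e_be_a^T).
\end{equation}
Since $G_{ab}=|y_\beta|^2-K\beta^2>0$, we have $G\ge0$. For $K=1$ and facet normals $(1,\pm1,0)$ and $(1,0,\pm1)$, the seven rows of $\Phi(f)$ are
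\[
(2,2,2,2),\ (1,0,1,0),\ (0,1,0,1),\ (1,1,0,0),\ (0,0,1,1),\quad\text{and twice}\quad(0,\tfrac12-\beta,\tfrac12-\beta,1).
\]
The matrix $G$ is their Gram matrix, with the entry between the twins lowered by $2\beta^2$.

\subsubsection{The Relay Block}
Take $m=8$ and $g=4Ye_0+Ke_a-3e_b$. This vector is nonnegative because $e_0\in\cone(V)$ and $y_\beta^Te_0=1-\beta$. Set
\[
G=YY^T+\beta^2(ff^T+gg^T),\qquad X^{(9)}=T[\Phi(f),\beta g],\qquad X^{(8)}=T\Phi(\sqrt2Ke_a+e_b).
\]
Both feature matrices are nonnegative. They have nine and eight columns respectively, and $\cL(X^{(9)})=0$. Here $K$ is a large absolute constant, fixed in Lemma~\ref{lem:relay}.

Giving up the ninth column costs only $\Theta(\beta^2)$ at first. The larger cost comes one module later, when multiplication by $P$ turns the repairing direction into one with opposite signs on the twins. The next module must then either accept error $\Omega(\beta)$ or spend $M$ columns on this block.

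\subsection{Chaining the Blocks}\label{sec:chain}

Let $q=M-8\in[12,19]$, and define $n_0=0$, $n_1=1$ and $n_{j+1}=q(n_j-n_{j-1})$. Induction and telescoping give, for $j,t\ge1$,
\begin{equation}\label{eq:n}
2n_j\le n_{j+1}\le19n_j,\qquad qn_t=n_2+\dots+n_{t+1}.
\end{equation}
Given a small $\theta>0$ and $0<\eps\le\theta^{2^{L+1}}$, put $\beta_j=\theta\eps^{2^{-j}}$ for $1\le j\le L+1$. Then
\begin{equation}\label{eq:beta}
\beta_j\le\theta^2,\qquad \beta_{j+1}^2=\theta\beta_j,\qquad \beta_j\le\theta\beta_{j+1}.
\end{equation}
The \emph{chain graph} is the disjoint union, over $1\le j\le L+1$, of $n_j$ relay blocks with parameter $\beta_j$. We call $j$ the \emph{level} of these blocks. The input $X$ is block diagonal, with $X^{(8)}$ at level $1$ and $X^{(9)}$ at all other levels. Its width is
\[
k=8+9(n_2+\dots+n_{L+1})\le18\cdot19^L ,
\]
and the graph has $O(k)$ nodes.

Module $t$ repairs level $t$ by taking columns from level $t+1$, which leaves a larger defect for module $t+1$. We will prove that every greedy run distributes its columns as in Table~\ref{tab}. By \eqref{eq:n}, the total is always $k$.

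\begin{table}[h]
\centering
\caption{Columns and error of each block in the output of module $t$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Level & $j<t$ & $j=t$ & $j=t+1$ & $j>t+1$\\
\midrule
Columns & $8$ & $M$ & $8$ & $9$\\
Error & $O(\beta_j)$ & $O(\beta_t^2)$ & $\Theta(\beta_{t+1}^2)$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}\label{sec:theory}

We begin with what can be guaranteed on every graph.

\begin{theo}\label{thm:upper}
Let $X\in\R_+^{n\times k}$ and $\eps=\cL(X)$.
\begin{enumerate}
\item[(a)] If $\eps\le k^{-1/2}$, then for every $L\ge1$ there are $k\times k$ weights with $\cL(H_L)\le7k^{1/4}\sqrt\eps$.
\item[(b)] If $\eps\le1$, then every greedy run satisfies $\cL(H_t)\le49k^{3/2}\eps^{2^{-t}}$.
\end{enumerate}
\end{theo}

Part (a) is optimal in both $k$ and $\eps$. This answers \textbf{\textit{Q1}}.

\begin{theo}\label{thm:barrier}
There is an absolute constant $c>0$ with the following property. For all $k\ge4$ and $0<\eps\le c$, there are a graph on at most $2k$ nodes with positive semidefinite $P$, and $X\in\R_+^{n\times k}$ with $\cL(X)\le\eps$, such that
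\[
\cL([PZ]_+)\ge c\,k^{1/4}\sqrt\eps
\]
for every matrix $Z$ with $n$ rows and any number of columns.
\end{theo}

The theorem applies to every network whose last layer is a bias-free ReLU graph convolution, however it is trained. Our main result answers \textbf{\textit{Q2}}.

\begin{theo}\label{thm:main}
There are absolute constants $c,\kappa\in(0,1)$ with the following property. For all $L\ge1$ and $0<\eps\le\kappa^{2^L}$, there are a width $k\le18\cdot19^L$, a graph on $O(k)$ nodes with positive semidefinite $P$, and $X\in\R_+^{n\times k}$ with $\cL(X)\le\eps$, such that every greedy run satisfies
\[
\cL(H_t)\ge c\,\eps^{2^{-t}}\qquad(1\le t\le L).
\]
If $\eps=\kappa^{2^L}$, then moreover $\cL(H_L)\ge c\|P\|$.
\end{theo}

The width does not depend on $\eps$, so the exponent in Theorem~\ref{thm:upper}(b) is exact. For $\eps=\kappa^{2^L}$, the width is polylogarithmic in $1/\eps$. Greedy training then ends within a constant factor of the loss of the zero embedding, whereas joint training of the same network attains $\sqrt\eps$ up to polylogarithmic factors.

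The exponents survive small perturbations when the weights are bounded. Call a run \emph{$(R,\tau)$-greedy} if each $W_t$ has entries in $[-R,R]$ and minimizes $\cL(H_t)$ over this box up to an additive error $\tau$.

\begin{theo}\label{thm:robust}
For every $L\ge1$, there is $c_L>0$ with the following property. For every $0<\eps\le c_L$, there are a graph, a nonnegative input $X$ of width $k\le18\cdot19^L$ with $\cL(X)<\eps$, and a number $R_0$, such that for each $R\ge R_0$ some $\tau>0$ satisfies the following. For all $P',X'$ within distance $\tau$ of $P,X$, every $(R,\tau)$-greedy run on $(P',X')$ has
\[
\|P'-H_tH_t^T\|\ge c_L\,\eps^{2^{-t}}\qquad(1\le t\le L).
\]
In particular, $P'$ can be the propagation matrix of a connected graph.
\end{theo}

We close this section by relating the examples to \cite{SGNN}.

\begin{remark}\label{rem:linear}
The activation is responsible for the growth. If $P$ is positive semidefinite, as in Theorems~\ref{thm:barrier} and~\ref{thm:main}, an optimal linear module of the same width never increases the loss.
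\end{remark}

\begin{remark}\label{rem:hyp}
Theorem 4.1 of \cite{SGNN} assumes that $XX^T$ does not commute with $P-XX^T$. For an input with $k$ independent columns, its proof requires $\eps\le\delta\sigma_k^2/(2\sqrt k)$. Here $\sigma_k$ is the least singular value of $X$, and $\delta$ is an angle parameter recalled in Section~\ref{sec:remarks}. For large $K$, the barrier block satisfies both conditions. Thus that theorem does not extend to ReLU, even with a constant factor in its conclusion.
\end{remark}

\begin{remark}
Every greedy run is a fixed point of the backward training of \cite{SGNN}. That procedure replaces $W_t$ by $U_tW_t$ and adds a penalty on the distance between $H_t$ and $H_tU_{t+1}$. With greedy weights and $U_t=I$, both terms of every subproblem are already globally minimal.
\end{remark}

The proofs are in Section~\ref{sec:proofs}.

\section{Conclusion and Future Works}

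For bias-free ReLU modules with the Frobenius reconstruction loss, the worst-case error exponent at depth $L$ is $1/2$ under joint optimization and $2^{-L}$ under greedy optimization. The gap arises because a direction can contribute very little to the current loss and still be needed for nonnegativity in the next module.

Our examples use edge weights, and we do not know the exponents for unweighted graphs. It is also open whether a width polynomial in $L$ suffices for Theorem~\ref{thm:main}. Finally, the tolerance in Theorem~\ref{thm:robust} comes from compactness. An explicit value would be a first step toward a statement about gradient methods.

\section{Proofs}\label{sec:proofs}

\subsection{Lemmas for Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Call $vv^T$ the \emph{lift} of $v$. The lifts of $V_0$ average to $I$. Their Gram matrix has $r^2$ on the diagonal and $1$ elsewhere, so they are linearly independent. This proves the first assertion.

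Let $m=8$. A quadratic form that vanishes on $\Omega$ is a multiple of $J$. Hence the lifts of $\Omega$ span the $27$-dimensional space $J^\perp$ of symmetric matrices orthogonal to $J$. Under the uniform measure on $\Omega$, the mean lift is $I$. A linear functional that is nonnegative on all lifts and zero at $I$ therefore vanishes on all lifts. So $I$ is interior, relative to $J^\perp$, to the cone of lifts. It is then interior to the cone of lifts of some finite set $V_1\subset\Omega$, and this remains true under small perturbations of $V_1$.

A proper subspace of $J^\perp$ contains the lifts of only a closed, nowhere dense subset of $\Omega$. We may therefore order $V_1$ and perturb its points one at a time, so that each lift avoids every proper subspace spanned by lifts of points of $V_0$ and of earlier points of $V_1$. Put $V=V_0\cup V_1$.

Write $I$ as a positive combination of the lifts of a set $U\subseteq V$. If $U\subseteq V_0$, then $U=V_0$. Otherwise, the lift of the last point of $U\cap V_1$ lies in the span of the lifts of $V_0$ and of the earlier points of $U\cap V_1$. This span must be all of $J^\perp$. Hence $8+|U|-1\ge27$, that is, $|U|\ge20$. This proves (i) and $M\ge20$. Carath\'eodory's theorem applied to $V_1$ gives $M\le27$.
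\end{proof}

For a vector $h$ on the nodes of one block, let $\bar h=(h_0,\dots,h_p)$ be its frame part. Define the linear maps
\[
\pi(h)=h_1+\dots+h_p,\qquad \zeta(h)=\pi(h)-h_0,\qquad \omega(h)=\bar Y^\dagger\bar h ,
\]
where $\dagger$ denotes the pseudoinverse. Note that $\zeta$ vanishes on $\ran Y$. Among the vectors $s\bar Yv$ with $s\ge0$ and $v\in V$, choose one nearest to $\bar h$, and let $\rho$ be its distance from $\bar h$.

Suppose that $h=[Bx]_+$ with $x=(w,x_a,x_b)$, and put $\nu=\sum_{i=1}^p[y_i^Tw]_-$. Then $h_0=[\pi-\nu]_+$, so
\begin{equation}\label{eq:basic}
\zeta=\min(\pi,\nu),\qquad \zeta\le C\rho,\qquad \rho\le|\bar h|\le2\pi,\qquad s+|\omega|\le C\pi .
\end{equation}
If $\nu<\pi$, then $y_0^Tw>0$, and hence
\begin{equation}\label{eq:regular}
|\bar h-\bar Yw|\le\nu=\zeta,\qquad |w-\omega|\le C\zeta,\qquad |w|\le C\pi .
\end{equation}

In the next two lemmas, $H$ is a matrix with columns $[Bx_j]_+$, and
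\[
\cE=\|YY^T-HH^T\| .
\]
We write $\pi_j,\zeta_j,\omega_j,s_j,v_j,\rho_j$ for the above quantities in column $j$. No constant depends on $K$ or on the number of columns.

\begin{lemma}\label{lem:frame}
We have $\sum_j\pi_j\rho_j\le C\cE$ and $\bigl\|I-\sum_js_j^2v_jv_j^T\bigr\|\le C\cE$.
\end{lemma}

\begin{proof}
Consider one column. We claim that some $w'\in\cone(V)$ satisfies $|\bar h-\bar Yw'|\le C\zeta$. If $\nu\ge\pi$, then $\zeta=\pi$ and we take $w'=0$. Otherwise, use \eqref{eq:regular} and Hoffman's bound \cite{Hoffman}. The latter states that the distance from $w$ to the fixed cone $\{w':y_i^Tw'\ge0\text{ for }1\le i\le p\}$ is at most a constant times $\sum_i[y_i^Tw]_-$.

Write $w'=\sum_v\alpha_vv$ with $\alpha_v\ge0$. Put $\alpha=\sum_v\alpha_v=e_0^Tw'$ and $\alpha'=\alpha-\max_v\alpha_v$. Then
\[
\rho\le C(\zeta+\alpha'),\qquad \pi\le C(\alpha+\zeta),\qquad \alpha'\le\alpha\le C\pi ,
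\]
and so $\pi\rho\le C(\pi\zeta+\alpha\alpha')$. By \eqref{eq:J},
\[
w'^TJw'\ge c\,(\max_v\alpha_v)\,\alpha'\ge c\,\alpha\alpha' .
\]
Also $|\omega-w'|\le C\zeta$, which gives $|w'^TJw'-\omega^TJ\omega|\le C\pi\zeta$. Thus there are constants $C',C''$, the same for all columns, with
\begin{equation}\label{eq:cert}
\pi\rho\le C'\pi\zeta+C''\omega^TJ\omega .
\end{equation}

Sums of quadratic expressions over the columns are linear functions of $HH^T$. Comparing $HH^T$ with $YY^T$ gives
\[
\sum_j\pi_j\zeta_j\le C\cE,\qquad \Bigl\|I-\sum_j\omega_j\omega_j^T\Bigr\|\le C\cE .
\]
Since $\tr J=0$, summing \eqref{eq:cert} proves the first claim. The second follows because $|\omega_j-s_jv_j|\le C\rho_j$ implies $\|\omega_j\omega_j^T-s_j^2v_jv_j^T\|\le C\pi_j\rho_j$.
\end{proof}

\begin{lemma}\label{lem:obstruction}
\begin{enumerate}
\item[(a)] If $H$ has fewer than $m$ columns, then $\cE\ge c$.
\item[(b)] Let $\lambda\in[0,1]$ and $\mu\ge0$. Suppose that $H$ has fewer than $M$ columns and that every $x_j=(w,x_a,x_b)$ satisfies
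\begin{equation}\label{eq:opposite}
|\lambda x_a+(1-\lambda)x_b|\le\mu|w| .
\end{equation}
Then $\cE+\mu\ge c\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many sets $U\subseteq V$, and their cones of lifts are closed. So $I$ has distance at least some $c_0>0$ from the cone of every inadmissible $U$. Part (a) follows from Lemmas~\ref{lem:V} and~\ref{lem:frame}.

For (b), we may assume that $\cE$ is below a small constant. The points $v_j\ne v_*$ form an inadmissible set, since there are fewer than $M$ of them. Lemma~\ref{lem:frame} therefore gives $\sum_{j:v_j=v_*}s_j^2\ge c$. For these $j$, \eqref{eq:cut} gives $y_\beta^T\omega_j\le-\beta s_j+C\rho_j$. Using $\pi_j\ge cs_j$, we obtain
\begin{equation}\label{eq:lowneg}
\sum_j\pi_j[y_\beta^T\omega_j]_-\ge c\beta-C\cE .
\end{equation}

We now bound the same sum from above. Every column $h$ satisfies
\begin{equation}\label{eq:jensen}
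\lambda h_a+(1-\lambda)h_b\ge[y_\beta^T\omega]_+-C\zeta-C\mu\pi .
\end{equation}
Indeed, if $\nu\ge\pi$, then $|\omega|\le C\zeta$ and the left side is nonnegative. If $\nu<\pi$, convexity and \eqref{eq:opposite} bound the left side below by $[y_\beta^Tw]_+-\mu|w|$, and \eqref{eq:regular} applies.

The linear functional $\varphi(h)=\lambda h_a+(1-\lambda)h_b-y_\beta^T\omega(h)$ has bounded norm and vanishes on $\ran Y$. Its values $\varphi_j$ on the columns thus satisfy $\sum_j\pi_j\varphi_j\le C\cE$. By \eqref{eq:jensen},
\[
\varphi_j\ge[y_\beta^T\omega_j]_--C\zeta_j-C\mu\pi_j .
\]
Multiply by $\pi_j$ and sum. Since $\sum_j\pi_j\zeta_j\le C\cE$ and $\sum_j\pi_j^2\le C$, we get
\[
\sum_j\pi_j[y_\beta^T\omega_j]_-\le C(\cE+\mu).
\]
Together with \eqref{eq:lowneg}, this proves (b).
\end{proof}

\begin{lemma}\label{lem:relay}
There are absolute constants $K,\beta_0,c_1>0$ such that every relay block with $\beta\le\beta_0$ has the following properties.
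\begin{enumerate}
\item[(a)] The columns of $X^{(8)}$ and $X^{(9)}$ lie in $\ran P$, and $\cL(X^{(8)})\le C\beta^2$. Every matrix with eight columns has loss at least $c\beta^2$.
\item[(b)] $\ell(\ran P,7)\ge c$.
\item[(c)] If $\cL(H)\le c_1$ and $S=\ran(PH)$, then $\ell(S,8)\le C\beta$ and $\ell(S,M)\le C\beta^2$.
\item[(d)] If $H$ has eight columns and $\cL(H)\le\cL(X^{(8)})$, then $\ell(\ran(PH),M-1)\ge c\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (d) first, because it determines $K$. Until $K$ is fixed, constants do not depend on it.

Write $\tilde B=TB$ and $\Gamma=\tilde B^T\tilde B$. The eigenvalues of $\Gamma$ lie in $[c,C]$. We have $P=\tilde B\,\Xi\,\tilde B^T$, where
\[
\Xi=\diag(I_7,0,0)+\beta^2(\hat f\hat f^T+\hat g\hat g^T),\qquad \hat f=(0,K,1),\qquad \hat g=(4e_0,K,-3).
\]
The matrix $\Xi$ is positive definite. With $f'=\sqrt2Ke_a+e_b$, the terms of order $K^2$ in $ff^T+gg^T-f'f'^T$ cancel. Hence \eqref{eq:Phi} and \eqref{eq:T} give
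\begin{equation}\label{eq:X8}
\cL(X^{(8)})\le CK\beta^2 .
\end{equation}

Let $H$ be as in (d), and put $\hat H=\tilde B^\dagger H\in\R^{9\times8}$. Then $\|\Xi-\hat H\hat H^T\|\le CK\beta^2$. Choose a unit vector $z=(z_Y,z_a,z_b)$ with $z^T\hat H=0$ and $z_b\ge0$. From $z^T\Xi z\le CK\beta^2$ and $K\beta\le1$, we get
\[
|z_Y|^2\le C/K,\qquad (Kz_a+z_b)^2\le CK .
\]
So $z$ is within $CK^{-1/2}$ of the last unit vector. The last diagonal entry of $\Gamma^{-1}$ is at least $c$. For large $K$, the vector $\gamma=\Gamma^{-1}z$ therefore satisfies $|\gamma|\le C$ and $\gamma_b\ge c$. Fix an absolute $K$ so large that, in addition,
\begin{equation}\label{eq:gamma}
\gamma_b-5|\gamma_a|/K\ge c .
\end{equation}
From here on, constants may depend on this $K$, and $\beta_0$ is sufficiently small.

Since $PH=\tilde B\,\Xi\,\Gamma\hat H$, every vector in $\ran(PH)$ has the form $\tilde Bx$, where $x=\Xi\eta$ and $\gamma^T\eta=0$. Write $x=(w,x_a,x_b)$ and $\eta=(\eta_Y,\eta_a,\eta_b)$. With $A_1=\beta^2\hat f^T\eta$ and $A_2=\beta^2\hat g^T\eta$, the equation $x=\Xi\eta$ reads
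\[
w=\eta_Y+4A_2e_0,\qquad x_a=K(A_1+A_2),\qquad x_b=A_1-3A_2 .
\]
Solving gives $|\eta_Y|\le C|x|$ and
\[
8\beta^2\eta_b=\frac{x_a}K+x_b+O(\beta^2|x|),\qquad 8K\beta^2\eta_a=\frac{5x_a}K+x_b+O(\beta^2|x|).
\]
The equation $\gamma^T\eta=0$ becomes
\[
\Bigl(\gamma_b+\frac{5\gamma_a}K\Bigr)\frac{x_a}K+\Bigl(\gamma_b+\frac{\gamma_a}K\Bigr)x_b+O(\beta^2|x|)=0 ,
\]
where the error term is a fixed linear form in $x$. By \eqref{eq:gamma}, the total coefficients of $x_a$ and $x_b$ are at least $c$, while the coefficient of $w$ is $O(\beta^2)$. After normalization, this gives \eqref{eq:opposite} on all of $\ran(PH)$, with a single $\lambda$ and with $\mu\le C\beta^2$. Lemma~\ref{lem:obstruction}(b), \eqref{eq:T} and $\|G-YY^T\|\le C\beta^2$ now prove (d).

For (a), we have $\ran P=\ran\tilde B$, and this space contains the columns of both feature matrices. The upper bound is \eqref{eq:X8}. The matrix $\diag(I_7,0,0)+\hat f\hat f^T+\hat g\hat g^T$ is positive definite and independent of $\beta$. So the ninth largest eigenvalue of $P$ is at least $c\beta^2$, which gives the lower bound.

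Part (b) follows from Lemma~\ref{lem:obstruction}(a) and \eqref{eq:T}.

For (c), let $\tilde Y=TY$, so that $P=\tilde Y\tilde Y^T+O(\beta^2)$. If $c_1$ is small, the matrix $\Psi=\tilde Y^THH^T\tilde Y$ is close to $(\tilde Y^T\tilde Y)^2$ and has a bounded inverse. For every $w$,
\begin{equation}\label{eq:witness}
PH\bigl(H^T\tilde Y\Psi^{-1}w\bigr)=\tilde Yw+O(\beta^2|w|).
\end{equation}
First let $w$ run over the columns of $F/\sqrt8$. The vectors $\tilde Yw$ have entries at least $-C\beta$, and their outer products sum to $\tilde Y\tilde Y^T$. Applying ReLU to \eqref{eq:witness} gives loss $O(\beta)$.

Next write $I=\sum_v\alpha_vvv^T$ with $M$ points of $V\setminus\{v_*\}$ and $\alpha_v\ge0$, and let $w$ run over the vectors $\sqrt{\alpha_v}\,v$. Now $\tilde Yw\ge0$ by \eqref{eq:cut}, so the loss is $O(\beta^2)$.
\end{proof}

The last lemma shows that an optimal module does not share columns between blocks. Throughout, ``block diagonal'' is meant up to the order of the columns.

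\begin{lemma}\label{lem:blocks}
Let $P=\bigoplus_iP_i$ have at least two blocks, and let $S=\bigoplus_iS_i$ split accordingly. Let $\ell_i(N)$ denote $\ell(S_i,N)$ for $P_i$. Suppose that $(k_i)$ is the unique minimizer of $\sum_i\ell_i(k_i)^2$ among nonnegative integers with sum $k$. Then every output $H$ attaining $\ell(S,k)$ is block diagonal, and its $i$th block has $k_i$ columns and loss $\ell_i(k_i)$.
\end{lemma}

\begin{proof}
Let $h\ne0$ be a column of an optimal $H$, and let $E$ be $P$ minus the outer products of the other columns. Then
\[
\cL(H)^2=\|E\|^2-2h^TEh+|h|^4 .
\]
For each nonzero block $h^{(i)}$ of $h$, extended by zeros, put $g_i=|h|\,h^{(i)}/|h^{(i)}|$. This is a feasible column with the same norm as $h$. Optimality gives $g_i^TEg_i\le h^TEh$. On the other hand, $h\ge0$ and the off-diagonal blocks of $E$ are nonpositive, so
\[
h^TEh\le\sum_i\frac{|h^{(i)}|^2}{|h|^2}\,g_i^TEg_i .
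\]
Hence $g_i^TEg_i=h^TEh$ for each of these $i$. Replacing $h$ by any $g_i$ preserves optimality.

Assign each nonzero column to any block that meets its support, and each zero column to any block at all. Successive replacements produce an optimal block diagonal matrix with this assignment. Its column counts must be $(k_i)$. If some column were zero or met two blocks, two assignments would give different counts, a contradiction. Thus $H$ is itself block diagonal, and each of its blocks is optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\Pi_t$ be the orthogonal projector onto $\ran(P^tX)$. We use the standard monotonicity of subspace iteration. The columns of $P\Pi_t$ lie in the range of $\Pi_{t+1}$, so
\[
\|(I-\Pi_{t+1})P\|\le\|P-P\Pi_t\|=\|(I-\Pi_t)P\| .
\]
Since $(I-\Pi_0)P=(I-\Pi_0)(P-XX^T)$, all these norms are at most $\eps$.

Take $W_1=\dots=W_{L-1}=I$. Because $P,X\ge0$, this gives $H_{L-1}=P^{L-1}X$. Choose $W_L$ with $P^LXW_L=\Pi_LX$, and put $s=k^{1/4}\sqrt\eps\le1$. ReLU is nonexpansive and fixes $X$. Therefore
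\[
\|H_L-X\|^2\le\|(I-\Pi_L)X\|^2\le\sqrt k\,\|(I-\Pi_L)XX^T(I-\Pi_L)\|\le2\sqrt k\,\eps=2s^2 .
\]
The middle step compares the trace and the Frobenius norm of a matrix of rank at most $k$. Since $\|X\|_2^2\le1+\eps\le2$,
\[
\cL(H_L)\le\eps+2\|X\|_2\|H_L-X\|+\|H_L-X\|^2\le s+4s+2s .
\]
This proves (a).

For (b), write $\eps_t=\cL(H_t)$. If $\eps_{t-1}\le k^{-1/2}$, apply (a) with one module and input $H_{t-1}$. Otherwise, the choice $W_t=0$ gives
\[
\eps_t\le\|P\|\le\|\Pi_0P\|+\eps\le2\sqrt k\le2k^{3/4}\sqrt{\eps_{t-1}} .
\]
In both cases $\eps_t\le7k^{3/4}\sqrt{\eps_{t-1}}$, and (b) follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

\begin{proof}
In a barrier block, every vector in $\ran P$ has the form $TBx$ with $x_a+Kx_b=0$. Lemma~\ref{lem:obstruction}(b) applies with $M=\infty$, $\lambda=1/(K+1)$ and $\mu=0$. Together with \eqref{eq:T} and \eqref{eq:barrier}, it gives
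\begin{equation}\label{eq:one}
\cL(X)\le CK\beta^2,\qquad \cL([PZ]_+)\ge c\beta-CK^2\beta^2\quad\text{for all }Z .
\end{equation}
Take $N=\lfloor k/4\rfloor$ disjoint copies with $K=1$ and $\beta^2=c'\eps/\sqrt N$, for a small absolute $c'$. Use the block diagonal input, padded with zero columns. Its loss is at most $\eps$. For any $Z$, each of the $N$ diagonal blocks of $P-[PZ]_+[PZ]_+^T$ has norm at least $c\beta$. The total is at least $c\sqrt N\beta\ge ck^{1/4}\sqrt\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Use the chain graph of Section~\ref{sec:chain}, with a sufficiently small absolute $\theta$, and put $\kappa=\theta^2$. The constants $c,C$ in this proof do not depend on $\theta$. By Lemma~\ref{lem:relay}(a), $\cL(X)\le C\theta^2\eps<\eps$.

We prove by induction on $t=0,\dots,L$ that $H_t$ is block diagonal and that
\begin{enumerate}
\item[(I)] each block of level $j\le t$ has loss at most $c_1$;
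\item[(II)] each block of level $t+1$ has eight columns and loss at most that of its $X^{(8)}$;
\item[(III)] each block of level $j>t+1$ has loss zero.
\end{enumerate}
This holds for $t=0$. Assume it for $t-1$. Then $\ran(PH_{t-1})=\bigoplus_iS_i$ with $S_i\subseteq\ran P_i$. At levels $j\ge t+1$, (III) gives $S_i=\ran P_i$, so $X^{(8)}$ and $X^{(9)}$ are feasible outputs there. Lemma~\ref{lem:relay}(c) applies at levels $j\le t$, and Lemma~\ref{lem:relay}(d) applies at level $t$.

Let $k_i$ be the column counts of Table~\ref{tab}. Lemma~\ref{lem:relay} gives the following bounds.
\[
\begin{array}{l|cccc}
\text{level} & j<t & j=t & j=t+1 & j\ge t+2\\ \hline
k_i & 8 & M & 8 & 9\\
\text{upper bound on }\ell_i(k_i) & C\beta_j & C\beta_t^2 & C\beta_{t+1}^2 & 0\\
\text{lower bound on }\ell_i(k_i-1) & c & c\beta_t & c & c\beta_j^2
\end{array}
\]
By \eqref{eq:beta}, each of $\beta_j$ (for $j<t$), $\beta_t^2$ and $\beta_{t+1}^2$ is at most $\theta\beta_t$. For $j\ge t+2$, we have $\beta_j^2\ge\theta\beta_{t+1}\ge\beta_t$. So there are absolute constants $C_*,c_*$ such that, for every block,
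\begin{equation}\label{eq:gap}
\ell_i(k_i)\le C_*\theta\beta_t,\qquad \ell_i(k_i-1)\ge c_*\beta_t .
\end{equation}

Consider any other allocation $(k_i')$ with sum $k$, and let $N\ge1$ be the number of blocks with $k_i'<k_i$. Each of these gives up at most $27$ columns, so at most $27N$ blocks have $k_i'>k_i$. By \eqref{eq:gap},
\[
\sum_i\ell_i(k_i')^2-\sum_i\ell_i(k_i)^2\ge N\beta_t^2\bigl(c_*^2-28C_*^2\theta^2\bigr)>0
\]
for small $\theta$. Lemma~\ref{lem:blocks} shows that $H_t$ is block diagonal, with column counts $k_i$ and block losses $\ell_i(k_i)$. This gives (I)--(III) for $t$.

By (II) and Lemma~\ref{lem:relay}(a), the blocks of level $t+1$ alone give
\[
\cL(H_t)\ge c\sqrt{n_{t+1}}\,\beta_{t+1}^2=c\,\theta^2\sqrt{n_{t+1}}\,\eps^{2^{-t}} .
\]
This is the first claim. For the second, there are at most $2n_{L+1}$ blocks, each of rank nine and spectral norm one. Hence $\|P\|^2\le18n_{L+1}$. If $\eps=\kappa^{2^L}$, then $\cL(H_L)\ge c\,\theta^4\|P\|$.
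\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
The width $k$ of the chain graph depends only on $L$. Take $\theta=c'/k$ for a small absolute $c'$, and take $c_L\le\theta^{2^{L+1}}$. We first show that $(R,0)$-greedy runs on $(P,X)$ satisfy (I)--(III).

The upper bounds in \eqref{eq:gap} and (II) are attained with weights bounded by a number $R_0$ that depends only on $L$ and $\eps$. At levels $j\le t$, use the weights in \eqref{eq:witness}. At higher levels, the input block $H$ satisfies $HH^T=P_i$, and a target $Z\in\{X^{(8)},X^{(9)}\}$ is produced by $W=H^T(P_i^\dagger)^2Z$.

Lemma~\ref{lem:blocks} rescales columns, which may violate the weight bound, so we replace it by another argument. Let $R\ge R_0$, and let $H$ be an optimal output of module $t$. Its loss $\Lambda$ is at most $\sqrt k\,C_*\theta\beta_t$. In each column $h_j$, keep only a block of largest norm. The resulting matrix $H^\circ$ is feasible, because it is obtained by setting weights to zero. Let $d_j$ be the squared norm removed from column $j$, and put $d=\sum_jd_j$.

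Let $O$ be the part of $HH^T$ outside the diagonal blocks. Since $H\ge0$,
\begin{equation}\label{eq:off}
\Lambda^2\ge\|O\|^2\ge\sum_j\Bigl(|h_j|^4-\sum_i|h_j^{(i)}|^4\Bigr)\ge\sum_j|h_j|^2d_j\ge\sum_jd_j^2 .
\end{equation}
In particular, $d\le\sqrt k\Lambda$. The block diagonal part of $HH^T$ differs from $H^\circ H^{\circ T}$ by at most $d$ in norm. Thus
\begin{equation}\label{eq:trim}
\cL(H^\circ)\le\sqrt{\Lambda^2-\|O\|^2}+d\le2\sqrt k\Lambda\le c_*\beta_t/2 .
\end{equation}
By \eqref{eq:gap}, block $i$ of $H^\circ$ has at least $k_i$ nonzero columns, and hence exactly $k_i$. Deleting any column raises the loss to at least $c_*\beta_t$, so $|h_j|^2\ge c_*\beta_t/2$ for all $j$. Now \eqref{eq:off} and \eqref{eq:trim} give
\[
\cL(H^\circ)^2\le\Lambda^2-d\bigl(c_*\beta_t/2-2\Lambda-d\bigr).
\]
The bracket is positive for small $c'$, so optimality forces $d=0$. Thus $H$ is block diagonal with column counts $k_i$. Each block is optimal within the box and is at least as good as the outputs described above. This proves (I)--(III), and with them $\cL(H_t)\ge c\theta^2\eps^{2^{-t}}$.

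Now take also $c_L\le c\theta^2/2$, and fix $R\ge R_0$. If no $\tau$ worked, there would be violating runs with $\tau\to0$. Along a subsequence, their weights converge in the box and the violation occurs at the same $t$. By continuity, the limit is an $(R,0)$-greedy run on $(P,X)$ with $\cL(H_t)\le c_L\eps^{2^{-t}}$, a contradiction. Finally, adding edges of sufficiently small weight makes the graph connected and changes $P$ by less than $\tau$.
\end{proof}

\subsection{Proofs of Remarks~\ref{rem:linear} and~\ref{rem:hyp}}\label{sec:remarks}

\begin{proof}
Remark~\ref{rem:linear} is the classical monotonicity of Ritz values. Let $P$ be positive semidefinite, and let $\Pi$ project onto a subspace $S$ of dimension at most $k$. The least squared loss of a matrix with $k$ columns in $S$ is $\|P\|^2-\|\Pi P\Pi\|^2$. For $\alpha>0$, the matrix $(P-\alpha I)^2(P+\alpha I)$ is positive semidefinite. Hence
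\[
(Px)^T(P-\alpha I)(Px)\ge\alpha^2x^T(P-\alpha I)x .
\]
By the Courant--Fischer theorem, the compression of $P$ to $PS$ has at least as many eigenvalues above $\alpha$ as its compression to $S$. So $\|\Pi P\Pi\|$ does not decrease when $S$ is replaced by $PS$.

For Remark~\ref{rem:hyp}, let $E=P-XX^T$, let $\Pi$ project onto $\ran X$, and let $Q=\Pi-I/2$. In \cite{SGNN}, $\delta=1-\cos(\theta_*/2)$, where $\theta_*$ is the angle between $EQ$ and $QE$. Both matrices have norm $\|E\|/2$, so
\[
(1-\delta)^2=\frac{\|EQ+QE\|^2}{\|E\|^2}=1-\frac{2\|(I-\Pi)E\Pi\|^2}{\|E\|^2}.
\]
In the barrier block, $\ran X=T\ran[Y,f]$. The vector $Te_a$ is within $C/K$ of this space, while $Te_b$ has distance at least $c$ from it. By \eqref{eq:barrier}, $\|(I-\Pi)E\Pi\|\ge c\|E\|$ for large $K$. Hence $\delta\ge c$, and $E$ does not commute with $XX^T$.

Moreover, $\sigma_4^2\ge cK^2\beta^2$ by \eqref{eq:Phi}, and $\eps=\|E\|\le CK\beta^2$. Therefore $\eps/(\delta\sigma_4^2)\le C/K$, which is at most $1/4$ for large $K$. For such a fixed $K$, \eqref{eq:one} shows that the ratio of the best ReLU loss to $\eps$ tends to infinity as $\beta\to0$.
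\end{proof}

\begin{thebibliography}{99}

\bibitem{GCN} T.~N. Kipf and M.~Welling, ``Semi-supervised classification with graph convolutional networks,'' in \emph{ICLR}, 2017.

\bibitem{L2GCN} Y.~You, T.~Chen, Z.~Wang, and Y.~Shen, ``L$^2$-GCN: Layer-wise and learned efficient training of graph convolutional networks,'' in \emph{CVPR}, 2020.

\bibitem{SGNN} H.~Zhang, Y.~Zhu, and X.~Li, ``Decouple graph neural networks: Train multiple simple GNNs simultaneously instead of one,'' arXiv:2304.10126, 2023.

\bibitem{Bengio} Y.~Bengio, P.~Lamblin, D.~Popovici, and H.~Larochelle, ``Greedy layer-wise training of deep networks,'' in \emph{NIPS}, 2006.

\bibitem{Belilovsky} E.~Belilovsky, M.~Eickenberg, and E.~Oyallon, ``Greedy layerwise learning can scale to ImageNet,'' in \emph{ICML}, 2019.

\bibitem{Oono} K.~Oono and T.~Suzuki, ``Graph neural networks exponentially lose expressive power for node classification,'' in \emph{ICLR}, 2020.

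\bibitem{Wu} Z.~Wu, H.~Liu, and T.~Chen, ``The price of locality: Why Forward-Forward underperforms backpropagation?'' arXiv:2609.33240, 2026.

\bibitem{Salha} G.~Salha, R.~Hennequin, and M.~Vazirgiannis, ``Simple and effective graph autoencoders with one-hop linear models,'' arXiv:2001.07614, 2020.

\bibitem{Klepper} S.~Klepper and U.~von Luxburg, ``Relating graph auto-encoders to linear models,'' arXiv:2211.01858, 2022.

\bibitem{Usami} H.~Usami, M.~Tsukamoto, and K.~Hashiguchi, ``Invertible graph aggregation can increase ReLU readout width,'' arXiv:2611.02274, 2026.

\bibitem{Berman} A.~Berman and N.~Shaked-Monderer, \emph{Completely Positive Matrices}. World Scientific, 2003.

\bibitem{Bomze} I.~M. Bomze, W.~Schachinger, and R.~Ullrich, ``From seven to eleven: Completely positive matrices with high cp-rank,'' \emph{Linear Algebra Appl.}, vol.~459, 2014.

\bibitem{Lavi} Y.~Lavi, ``A linear gap for the maximal cp-rank,'' arXiv:2610.02289, 2026.

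\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.

\bibitem{Lourenco} B.~F. Louren\c{c}o, ``Amenable cones: Error bounds without constraint qualifications,'' \emph{Math. Program.}, vol.~186, 2021.

\bibitem{Sturm} J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, 2000.

\end{thebibliography}

\end{document}
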